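# No Free Curvature: The Minimax Price of an Unknown Diagonal Preconditioner in Noise-Dominated Two-Point Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian-informed federated method HiSo has a dimension-free rate once it holds a diagonal matrix $H$ that whitens the Hessian to trace $\zeta$. We determine what is achievable when such a matrix, with $I\preceq H\preceq\chi I$, exists but is unknown, and each data sample yields one two-point difference. Let $\Delta$ be the initial gap and $\sigma^2$ the gradient variance. The target is $\|\nabla F\|_{H^{-1}}^2\le\epsilon$. Put $n=\zeta\Delta/\epsilon$ and $q=\sigma^2/\epsilon\ge1$, and let $n$ exceed an absolute constant. With $H$ given, $O(nq)$ scalars suffice.

Under HiSo's variance assumption, we prove that the minimax cost without $H$ is $\Theta(\chi nq)$, provided $d\ge(\chi n)^2$ and $n$ exceeds a polylogarithmic threshold. Unpreconditioned zeroth-order SGD is then optimal. If instead one matrix bounds the noise covariance at all points and the replies have bounded kurtosis, the cost is $\Theta(\min\{\chi,\log d\}\,nq)$, provided $d\ge\max\{n^2,\chi\}$ and $q\ge\chi\log d$. The logarithmic price is attained by a new scalar-only method that never estimates curvature. Both lower bounds use convex objectives and Gaussian noise.

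## 1 Introduction

Zeroth-order (ZO) methods let a federated system train a model by exchanging only seeds and scalars. DeComFL (Li et al., 2025a) does this with isotropic search directions. Its successor HiSo (Li et al., 2025b) draws directions from $\mathcal N(0,H_r^{-1})$, where the diagonal matrix $H_r$ is learned from scalars that were already sent. With $m$ clients per round and $R$ rounds, its rate is $O(\sqrt{\zeta/mR})$. Here $\zeta=\operatorname{Tr}(H^{-1}\Sigma)$ is the *whitening rank* of a Hessian bound $\Sigma$. If the entries of $H$ span a range $\chi$, this can save a factor $\chi$ in rounds.

That rate assumes that the learned matrix is good, and Li et al. point out that this is hard to verify. Analyzing their particular learning rule would leave open whether a better rule exists. We therefore ask:

> **Q:** *If a good diagonal preconditioner exists, how much of its speed-up can any algorithm recover from noisy scalars?*

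We answer this up to absolute constants in the high-dimensional, noise-dominated regime, for algorithms that receive one two-point difference per sample. The answer depends on the order of two quantifiers in the noise assumption. With $n$ and $q$ as in the abstract, our results are as follows.

- **Under HiSo's variance assumption, none of the speed-up is recoverable in the worst case.** For $d\ge(\chi n)^2$ and $n\gtrsim\log^2(2\chi nq)$, every algorithm needs $\Omega(\chi nq)$ scalars, which DeComFL matches. This holds even if $H$ is proportional to the diagonal of $\Sigma$ within a factor of two (Theorem 1).

- **Under a uniform covariance bound and bounded kurtosis, the price is $\min\{\chi,\log d\}$.** This holds for $d\ge\max\{n^2,\chi\}$ and $q\ge\chi\log d$ (Theorem 2). The logarithmic upper bound comes from a sparse random search that needs no sparsity assumption.

- **In either model, no guarantee that is independent of $d$ improves on DeComFL's by more than a constant factor** (Corollary 2).

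## 2 Related Work

**Hessian-Informed ZO Optimization.** Rates governed by the Hessian trace appear in Malladi et al. (2023) and Yue et al. (2023), and under a pointwise condition in Akiyama (2026). Ye et al. (2018), Zhao et al. (2025) and Li et al. (2025b) precondition the search directions. Dbouk et al. (2026) examine how much coordinate-wise variation ZO-Adam's second moments retain as the dimension grows. These works concern particular methods, whereas our lower bounds cover every use of the scalars.

**ZO Lower Bounds.** Duchi et al. (2015) treat convex two-point optimization. For stationary points, Xia and Yuan (2026) show that the dimension and accuracy costs multiply, and Peng et al. (2026) prove lower bounds in terms of the curvature trace. In these results the algorithm knows the geometry. They do not measure the additional cost of an unknown $H$.

**Sparse Search and Adaptive Sensing.** Logarithmic or better dependence on $d$ is known when gradients are sparse or compressible (Wang et al., 2018; Cai et al., 2022; Qiu and Tong, 2024). Our method combines three older ideas: subsampling at all scales (Indyk and Woodruff, 2005), direct search over several radii (Golovin et al., 2020), and discarding candidates by a random-walk test (Chandrasekaran and Karp, 2014). Our main lower bound starts from the one-coordinate change of measure of Arias-Castro et al. (2013). To obtain the factor $\log d$ for a nonlinear oracle, we add a prior spread over all scales and a second change of measure for independent pieces of that prior.

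## 3 A Query Model for Scalar-Only Federated Optimization

### 3.1 Scalars as Queries

Let $F(x)=\mathbb E f(x;\xi)$ on $\mathbb R^d$, where $\xi$ comprises a random client and a random data sample. A *query* is a triple $(x,v,\mu)$ with $x,v\in\mathbb R^d$ and $\mu\ge0$. Its reply, computed with a fresh $\xi$, is

$$Y=\int_0^1\langle\nabla f(x+u\mu v;\xi),v\rangle\,du. \tag{1}$$

For $\mu>0$ this equals $(f(x+\mu v;\xi)-f(x;\xi))/\mu$. For $\mu=0$ it is a directional derivative.

An algorithm chooses its queries adaptively and may randomize. It outputs an arbitrary point $\hat x$, and its memory and computation are unrestricted. Running HiSo with one perturbation per step, $m$ clients, $\tau$ local steps and $R$ rounds makes $m\tau R$ queries, whatever rule updates $H_r$ from the replies.

### 3.2 Parameters and Normalization

An instance consists of $f$ and a hidden diagonal matrix $H$. The analysis of HiSo uses $\beta_\ell I\preceq H\preceq\beta_uI$. We divide $H$ by $\beta_\ell$ and put $\chi=\beta_u/\beta_\ell$.

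The algorithm knows $\chi$, the whitening rank $\zeta$, the gap $\Delta$ and the variance $\sigma^2$, all defined in Section 5.1. It *succeeds* if

$$\|\nabla F(\hat x)\|_{H^{-1}}^2:=\nabla F(\hat x)^\top H^{-1}\nabla F(\hat x)\le\epsilon .$$

Replacing $f(x;\xi)$ by $\lambda_1f(\lambda_2x;\xi)$ shows that only $d$, $\chi$ and the ratios

$$n=\zeta\Delta/\epsilon,\qquad q=\sigma^2/\epsilon$$

matter. We assume $n,q\ge1$. When describing algorithms we scale so that $\zeta=\epsilon=1$, $\Delta=n$ and $\sigma^2=q$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 4 Multiscale Sparse Search (MuSS)

### 4.1 Proposing a Direction without Knowing $H$

If the whitened gradient is large, some coordinates have a large slope relative to their curvature. We know neither their locations nor their magnitudes. We therefore guess a magnitude, and make the step sparse enough that the other coordinates it touches do little harm.

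Fix $\theta=2^{-11}$. Draw a level $j$ uniformly from $\{0,\dots,\lceil\log_4(8\chi d)\rceil\}$. Then draw the coordinates of the proposal $z$ independently:

$$z_i=\begin{cases}\pm\alpha_j&\text{with probability }p_j/2\text{ each},\\0&\text{otherwise},\end{cases}\qquad \alpha_j=\frac{16\theta\,2^j}{\sqrt\chi},\quad p_j=\frac{4^{-j}}{32}. \tag{2}$$

### 4.2 Testing a Proposal at Low Cost

A proposal may be good with probability only about $1/(\chi\log d)$. However, under a uniform covariance bound, the difference $f(x;\xi)-f(x+z;\xi)$ has variance $O(q/\chi)$ on average over $z$. If a rejection costs only that many queries, each good step costs $O(q\log d)$.

Running a high-confidence test on every proposal would lose another logarithm. We screen proposals with a counter instead, and audit the survivors at a random time.

### 4.3 The Complete Method

**Algorithm 1 (MuSS).** Set $x=0$ and $T=\lceil Cn\chi\log d\rceil$. Let $\Lambda$ be the least odd integer above $C\log T$. Perform $T$ trials of the following form.

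1. **Propose.** Draw $z$ from (2). Below, $Y$ and $Y'$ denote fresh copies of $f(x;\xi)-f(x+z;\xi)$.
2. **Size the batch.** Let $\hat\varsigma^2$ be twice the median of $\Lambda$ averages, each of $C$ copies of $(Y-Y')^2/2$. If $\hat\varsigma^2>3q$, reject. Otherwise define a *batch mean* as the average of $B=1+\lceil10\hat\varsigma^2/\theta^2\rceil$ copies of $Y$.
3. **Screen.** Start a counter at 1 and repeat the following. Draw a batch mean. Add 1 to the counter if the mean is at least $5\theta$, and subtract 1 otherwise. If the counter is 0, reject. If it is not, go to Step 4 with probability $1/\Lambda$.
4. **Audit.** If the median of $\Lambda$ new batch means is at least $3\theta$, accept and set $x\leftarrow x+z$. Otherwise reject.

Output the value of $x$ at the start of a uniformly random trial.

A seed determines each proposal, and the list of accepted seeds determines the model. MuSS therefore needs only scalar communication, and it stores no preconditioner.

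## 5 Performance Analysis

### 5.1 Whitening Rank and Two Noise Models

**Assumption 1 (A good preconditioner exists).** We have $F(0)-\inf F\le\Delta$. The matrix $H$ is diagonal with $I\preceq H\preceq\chi I$. For every $x$ there is $\Sigma_x\succeq0$ such that $\operatorname{Tr}(H^{-1}\Sigma_x)\le\zeta$ and

$$F(x+z)\le F(x)+\langle\nabla F(x),z\rangle+\tfrac12z^\top\Sigma_xz\quad\text{for all }z.$$

This is the well-approximation condition of Li et al. (2025b), imposed on a hidden matrix rather than on the learned one.

**Assumption 2 (Pointwise noise bound).** Each $f(\cdot;\xi)$ is continuously differentiable. At every $x$, we have $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\operatorname{Tr}\operatorname{Cov}(\nabla f(x;\xi))\le\sigma^2$.

This is HiSo's noise model, with $\sigma^2$ collecting the data noise and the client heterogeneity.

**Assumption 3 (Uniform noise bound).** Assumption 2 holds. In addition, a single unknown matrix $V$ with $\operatorname{Tr}V\le\sigma^2$ satisfies $\operatorname{Cov}(\nabla f(x;\xi))\preceq V$ for all $x$. Every reply satisfies $\mathbb E(Y-\mathbb EY)^4\le100(\operatorname{Var}Y)^2$.

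**Definition.** Let $N_{\rm pt}$ be the least query budget with which some algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. Define $N_{\rm un}$ in the same way for Assumptions 1 and 3.

### 5.2 Complexity Results

**Theorem 1 (Pointwise noise).** For all $n,q\ge1$, we have $N_{\rm un}\le N_{\rm pt}\le C\chi nq$. If $n\ge C\log^2(2\chi nq)$ and $d\ge(\chi n)^2$, then

$$N_{\rm pt}\ge c\,\chi nq .$$

**Theorem 2 (Uniform noise).** Let $n\ge C$ and $d\ge n^2$.

(a) We have $N_{\rm un}\ge c\min\{\chi,\log d\}\,nq$.

(b) If $\chi\le d$, then MuSS gives $N_{\rm un}\le Cn\log d\,(q+\chi\log d)$.

Hence, if $\chi\le d$ and $q\ge\chi\log d$,

$$N_{\rm un}=\Theta\big(\min\{\chi,\log d\}\,nq\big).$$

In both lower bounds the objective is smooth and convex, $\Sigma_x$ does not depend on $x$, the clients are identical, and the replies are Gaussian. The gap between the theorems therefore comes only from whether the covariance bound may vary with $x$.

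**Corollary 1 (Known preconditioner).** If $H$ is given, $n\ge C$ and $d\ge n^2$, then the complexity is $\Theta(nq)$ in both noise models.

*Proof.* The change of variables $x\mapsto H^{1/2}x$ reduces the upper bound to Theorem 1 with $\chi=1$. The lower bound is Theorem 2(a) with $\chi=1$. ∎

**Corollary 2 (Dimension-free guarantees).** Let $n\ge C$. In either noise model, a query budget that suffices in every dimension is at least $c\chi nq$.

*Proof.* Let $d\to\infty$ in Theorem 2(a). ∎

Solving for $\epsilon$ gives the following rates after $N$ scalars. Each row holds under the conditions of the result that it cites.

| Setting | Minimax accuracy | Attained by |
|---|---|---|
| $H$ given (Corollary 1) | $\sqrt{\zeta\Delta\sigma^2/N}$ | HiSo with $H_r=H$ |
| $H$ hidden, uniform noise (Theorem 2) | $\sqrt{\min\{\chi,\log d\}\,\zeta\Delta\sigma^2/N}$ | MuSS or DeComFL |
| $H$ hidden, pointwise noise (Theorem 1) | $\sqrt{\chi\,\zeta\Delta\sigma^2/N}$ | DeComFL |

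**Remarks about HiSo.** These results do not contradict the conditional rate of Li et al. They show that no learning rule can deliver that rate for every good $H$ that exists.

The lower bounds also cover HiSo's multi-perturbation version in the limit $\mu\to0$, counting each directional derivative as a query. In both constructions the gradient noise is Gaussian with a known covariance. Orthogonalizing $P$ directions with respect to this covariance simulates $P$ derivatives of one sample at one point by at most $P$ independent queries.

# Appendix

## A Conclusion and Limitations

In the stated parameter ranges, not knowing the preconditioner costs a factor $\chi$ under a pointwise noise bound and $\min\{\chi,\log d\}$ under a uniform one.

**Limitations.**

- The lower bounds do not cover three or more exact evaluations of a single sample, as used in second-difference curvature estimates.
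- The bounds of Theorem 2 need not match when $q<\chi\log d$, and the analysis of MuSS uses the kurtosis bound.
- The hidden matrix in Theorem 2(a) satisfies the trace condition but, unlike the one in Theorem 1, does not resemble the Hessian diagonal.
- All results are worst-case statements. We report no experiments.

## B Main Proof

### B.1 Standard Facts

**(F1) Girsanov's theorem and the Burkholder–Davis–Gundy inequality.** Consider the laws of $dY=h_t\,dt+dW$ and $dY=h'_t\,dt+dW$, with bounded adapted drifts on a finite horizon. At a stopping time, the density of the second law with respect to the first is $\exp(M-\langle M\rangle/2)$. Here $M=\int(h'-h)\,dW$ and $\langle M\rangle=\int(h'-h)^2dt$. Under the first law, $\mathbb Ee^{2M-2\langle M\rangle}\le1$ and $\mathbb EM^4\le C\,\mathbb E\langle M\rangle^2$.

**(F2) Mecke's formula and Bennett's inequality.** Let $\omega$ be a Poisson process with finite intensity $\nu$. For $\Phi\ge0$,

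$$\mathbb E\sum_{\beta\in\omega}\Phi(\beta,\omega)=\int\mathbb E\,\Phi(\beta,\omega+\beta)\,d\nu(\beta),$$

where $\omega+\beta$ has one extra point $\beta$. If $0\le y\le\vartheta$ and $Z=\sum_{\beta\in\omega}y(\beta)$, then

$$\mathbb P(Z\ge\mathbb EZ+2\vartheta)\le\Big(\frac{e}{2\vartheta^2}\int y^2d\nu\Big)^2.$$

**(F3) Quadratic forms in signs.** Let $\varepsilon$ have independent uniform signs as entries, and let $G\succeq0$ with $\operatorname{Tr}G\le1/8$. Then

$$\mathbb Ee^{2\varepsilon^\top G\varepsilon}\le\det(I-4G)^{-1/2}\le1+4\operatorname{Tr}G.$$

For the first inequality, write the exponential as $\mathbb E_ue^{2\langle G^{1/2}u,\varepsilon\rangle}$ with $u$ standard Gaussian, and use $\cosh t\le e^{t^2/2}$.

### B.2 Upper Bound in Theorem 1

This is the usual analysis of DeComFL. Let $x^+=x-\eta\langle\nabla f(x;\xi),u\rangle u$ with $u\sim\mathcal N(0,I)$, and write $g=\nabla F(x)$. We have $\operatorname{Tr}\Sigma_x\le\chi$ and $\mathbb E[uu^\top\Sigma_xuu^\top]=(\operatorname{Tr}\Sigma_x)I+2\Sigma_x$. Hence

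$$\mathbb EF(x^+)\le F(x)-\eta\|g\|^2+\tfrac32\eta^2\chi(\|g\|^2+q).$$

Take $\eta=1/(20\chi q)$ and sum over $\lceil100\chi nq\rceil$ steps. A uniformly random iterate then has $\mathbb E\|\nabla F\|^2\le1/3$. Markov's inequality and $H\succeq I$ finish the proof. ∎

### B.3 Key Lemmas for MuSS

**Lemma 1 (Proposals).** Suppose Assumptions 1 and 3 hold and $\chi\le d$. Then $\mathbb E\,z^\top Vz\le q/\chi$. If $\|\nabla F(x)\|_{H^{-1}}^2>1$, then with probability at least $c/(\chi\log d)$,

$$F(x)-F(x+z)\ge6\theta\quad\text{and}\quad z^\top Vz\le q.$$

*Proof.* Write $g=\nabla F(x)$ and $\Sigma=\Sigma_x$. At every level, $\mathbb Ezz^\top=\frac{\theta}{256\chi}I$. Therefore

$$\mathbb E\,z^\top\Sigma z\le\frac\theta{256},\qquad\mathbb E\,z^\top Vz\le\frac{\theta q}{256\chi}. \tag{3}$$

The same bounds hold after setting one coordinate of $z$ to zero.

Call $i$ *useful* if $g_i^2\ge\frac18\max\{\Sigma_{ii},V_{ii}/q,1/d\}$. The other coordinates contribute at most $3/8$ to $\sum_ig_i^2/H_{ii}$. Put $w_i=\min\{g_i^2,\chi\}$. Then $w_i$ sums to more than $1/2$ over the useful coordinates. So there is a set $\mathcal I$ of useful coordinates with $\sum_{\mathcal I}w_i\ge1/2$ that either is a singleton or has $\sum_{\mathcal I}w_i\le1$.

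Since $\Sigma_{ii}\le\chi$ and $V_{ii}\le q$, the inequality defining usefulness also holds with $w_i$ in place of $g_i^2$. Assign to $i\in\mathcal I$ the level $j=\lfloor\log_4(\chi/w_i)\rfloor$, which lies in the allowed range. Then

$$\alpha_j|g_i|\ge8\theta,\qquad\alpha_j^2\Sigma_{ii}\le\theta,\qquad\alpha_j^2V_{ii}\le\theta q,\qquad\frac{w_i}{32\chi}\le p_j\le\frac{w_i}{8\chi}.$$

Let $E_i$ be the event that this level is drawn, that $z_i=-\alpha_j\operatorname{sign}g_i$, and that $z'=z-z_ie_i$ satisfies the following:

- $z'$ vanishes on the members of $\mathcal I$ that have level $j$;
- $z'^\top\Sigma z'\le\theta$ and $z'^\top Vz'\le\theta q$;
- $\langle g,z'\rangle\le0$.

Given the level, the first two conditions fail with probability at most $1/8+2/256\le1/4$. They are invariant under $z'\mapsto-z'$, so all three hold with probability at least $3/8$. Thus $\mathbb P(E_i)\ge cw_i/(\chi\log d)$. The events $E_i$ are disjoint, so their union has probability at least $c/(\chi\log d)$.

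On $E_i$, Assumption 1 gives

$$F(x+z)-F(x)\le-8\theta+\alpha_j^2\Sigma_{ii}+z'^\top\Sigma z'\le-6\theta .$$

Also $z^\top Vz\le4\theta q\le q$. ∎

**Lemma 2 (Tests).** Fix $x$ and $z$. Let $\gamma=F(x)-F(x+z)$ and $\varsigma^2=\operatorname{Var}Y$, and let $p$ be the probability that Steps 2–4 accept. Then:

(i) if $\gamma\le2\theta$, then $p\le2T^{-2}$;

(ii) if $\gamma\ge6\theta$ and $\varsigma^2\le q$, then $p\ge1/2$;

(iii) the expected number of queries is at most $C(\Lambda+\varsigma^2)+C\Lambda q\,(p+T^{-2})$.

*Proof.* By the kurtosis bound and Chebyshev's inequality, each average in Step 2 is within $\varsigma^2/2$ of $\varsigma^2$ with probability at least $0.9$. Hoeffding's inequality gives $\hat\varsigma^2\in[\varsigma^2,3\varsigma^2]$ except with probability $T^{-2}$. A median of nonnegative numbers is at most twice their mean, so $\mathbb E\hat\varsigma^2\le4\varsigma^2$.

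Suppose $\hat\varsigma^2\ge\varsigma^2$. A batch mean then has error below $\theta$ with probability at least $0.9$. The audit median has error below $\theta$ except with probability $T^{-2}$. This proves (i).

If moreover $\gamma\ge6\theta$, the counter rises with probability at least $0.9$ at each pass. It therefore avoids 0 with probability at least $8/9$, which proves (ii).

For (iii), condition on a value $\hat\varsigma^2\le3q$, so that $B\le Cq$. Let $\pi$ be the conditional probability of an audit. Every non-rejecting pass of Step 3 triggers the audit with probability $1/\Lambda$. The expected number of passes thus lies between $\Lambda\pi$ and $1+\Lambda\pi$. So Steps 3 and 4 cost at most $B(1+2\Lambda\pi)$ in expectation. There are three cases.

- If $\hat\varsigma^2\ge\varsigma^2$ and $\gamma\le4\theta$, the counter has drift at most $-0.8$. The expected number of passes is at most $1.25$, so $\Lambda\pi\le1.25$.
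- If $\hat\varsigma^2\ge\varsigma^2$ and $\gamma>4\theta$, an audit accepts with probability at least $1/2$. So $\pi$ is at most twice the conditional acceptance probability.
- The event $\hat\varsigma^2<\varsigma^2$ has probability at most $T^{-2}$.

Averaging over $\hat\varsigma^2$ and adding the $C\Lambda$ queries of Step 2 proves (iii). ∎

### B.4 Proof of Theorem 2(b)

Since $n,\chi\le d$, we have $\Lambda=O(\log d)$. Applying Jensen's inequality to (1) gives $\varsigma^2\le z^\top Vz$. This is where the uniform covariance bound is needed.

By Lemma 2(i), except with probability $2/T$, every accepted step lowers $F$ by more than $2\theta$. The expected number of acceptances is therefore at most $n/(2\theta)+2\le Cn$.

By Lemmas 1 and 2(ii), a trial that starts at a point with $\|\nabla F\|_{H^{-1}}^2>1$ accepts with probability at least $c/(\chi\log d)$. The expected number of such trials is thus at most $Cn\chi\log d$. If the constant in $T$ is large enough, the output fails with probability at most $1/6$.

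By Lemmas 1 and 2(iii), the expected number of queries is at most

$$CT(\Lambda+q/\chi)+C\Lambda qn\le Cn\log d\,(q+\chi\log d).$$

Aborting at six times this bound adds at most $1/6$ to the failure probability. ∎

### B.5 The Hard Function

Fix a convex $C^2$ function $\phi$ with $\phi(r)=2-r$ for $r\le1$ and $\phi(r)=0$ for $r\ge3$. For $a\in\mathbb R^D$ and $A\succeq0$, define

$$\psi_A(x)=\sqrt{1+x^\top Ax},\qquad F_{a,A}(x)=\psi_A(x)\,\phi\!\left(\frac{\langle a,x\rangle}{\psi_A(x)}\right).$$

Call $x$ *aligned* if $\langle a,x\rangle>\psi_A(x)$.

**Lemma 3 (Geometry).**

(i) We have $F_{a,A}\ge0$, $F_{a,A}(0)=2$, and $0\preceq\nabla^2F_{a,A}\preceq C(aa^\top+A)$.

(ii) At a non-aligned point, $F_{a,A}$ has the same value and gradient as $2\psi_A(x)-\langle a,x\rangle$.

(iii) Let $A=\Gamma I$ with $\Gamma>0$, and let $h(a)$ be the noiseless reply of $F_{a,A}$ to a query $(x,v,\mu)$. There is $X\succeq0$ with $\operatorname{Tr}X\le1$, depending only on the query and $\Gamma$, such that for all $a,b$,

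$$\big(h(a+b)-h(a)\big)^2\le C_0\Big[\langle b,v\rangle^2+b^\top Xb\,\big(\|v\|^2+\langle a,v\rangle^2/\Gamma\big)\Big].$$

Here $C_0\ge1$ is an absolute constant.

*Proof.* Write $\psi=\psi_A$, $r=\langle a,x\rangle/\psi$ and $\kappa(r)=\phi(r)-r\phi'(r)\in[0,2]$. Differentiation gives

$$\nabla F_{a,A}=\phi'(r)a+\kappa(r)\nabla\psi,$$

$$\nabla^2F_{a,A}=\frac{\phi''(r)}{\psi}(a-r\nabla\psi)(a-r\nabla\psi)^\top+\kappa(r)\nabla^2\psi .$$

We have $\psi\ge1$, $\nabla\psi\nabla\psi^\top\preceq A$ and $0\preceq\nabla^2\psi\preceq A$. Also, $\phi''$ is supported in $[1,3]$. This proves (i). Part (ii) is immediate.

For (iii), put $\tilde y=\sqrt\Gamma\,y/\psi(y)$, so that $\|\tilde y\|\le1$. Replacing $a$ by $a+b$ changes $r$ at the point $y$ by $\langle b,\tilde y\rangle/\sqrt\Gamma$. The functions $\phi'$ and $\kappa$ are Lipschitz, $|\phi'|\le1$, and $\|\nabla\psi\|\le\sqrt\Gamma$. So the derivative along $v$ at $y$ changes by at most

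$$|\langle b,v\rangle|+C|\langle b,\tilde y\rangle|\big(\|v\|+|\langle a,v\rangle|/\sqrt\Gamma\big).$$

Square this bound and average it over the query segment. Take $X$ to be the average of $\tilde y\tilde y^\top$. ∎

### B.6 The Multiscale Hiding Lemma

Fix an integer $J\ge1$ and a small $\delta>0$. Put $\Gamma=J/\delta$ and $A=\Gamma I$.

Let $\nu$ give mass $4^{-j}/(2J^2)$ to each vector $\pm2^je_i$, for $i\le D$ and $1\le j\le J$. Draw $J$ independent Poisson processes with intensity $\nu$. We call these processes *pieces* and their points *atoms*. Let $a^l$ be the sum of the atoms in piece $l$, and let $a=\sum_{l=1}^Ja^l$. The entries of $a$ are independent, and

$$\mathbb Ea_i^2=1,\qquad\mathbb Ea_i^4\le3+4^J,\qquad\mathbb P(a_i\ne0)\le1/J. \tag{4}$$

For $Q\succeq0$, summing two geometric series for each coordinate gives

$$\int\beta^\top Q\beta\,d\nu=\frac{\operatorname{Tr}Q}J,\qquad\int\min\{1,\beta^\top Q\beta\}^2\,d\nu\le\frac{3\operatorname{Tr}Q}{J^2}. \tag{5}$$

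The extra factor $1/J$ in the second bound is the source of the logarithmic price. All $J$ scales contribute to the variance, but the truncated integral is dominated by one scale per coordinate.

**Lemma 4 (Hiding).** Suppose an algorithm makes a bounded number of adaptive queries to $F_{a,A}$ and observes $h(a)+\mathcal N(0,1)$ for each. Suppose its *energy* $\sum\|v\|^2$ is always at most $\delta J$. If $\delta$ is below an absolute constant, then its output is aligned with probability at most $C\sqrt\delta$.

*Proof.* Fix the algorithm's internal randomness. If the output $\hat x$ is nonzero, append a last query with $v=\sqrt{\delta J}\,\hat x/\|\hat x\|$. The total energy is now at most $2\delta J$.

Give each query a unit time interval, and generate its reply as the increment of $dY=h_t(a)\,dt+dW$ over that interval. Write $\mathbb P_a$ for the law of $Y$ when the parameter is $a$. All stopping times below are capped at the end of the run.

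**Step 1: stopping rules.** For a configuration $\omega$ of the pieces, define

$$S_t[\omega]=\sum_l\int_0^t\langle a^l,v\rangle^2,$$

$$Q_t[\omega]=C_0\int_0^t\Big[vv^\top+X\Big(\|v\|^2+\delta\sum_l\langle a^l,v\rangle^2\Big)\Big].$$

The integrals are over time, and $v$ and $X$ belong to the current query. By Cauchy–Schwarz, $\langle a,v\rangle^2/\Gamma\le\delta\sum_l\langle a^l,v\rangle^2$. Lemma 3(iii) therefore gives, for every $b$,

$$\max\Big\{\int_0^t\big(h(a+b)-h(a)\big)^2,\ \int_0^t\langle b,v\rangle^2\Big\}\le b^\top Q_t[\omega]\,b. \tag{6}$$

Taking traces in the definition of $Q_t$ gives

$$S_t[\omega]\le4J\quad\Longrightarrow\quad\operatorname{Tr}Q_t[\omega]\le8C_0\delta J. \tag{7}$$

If $\hat x$ is aligned, the last query alone adds more than $\delta J\cdot\Gamma/J=J$ to $S[\omega]$. It therefore suffices to bound the probability that $S[\omega]$ reaches $J$.

Let $\omega^{-l}$ be $\omega$ with piece $l$ emptied. The *load* of an atom $\beta$ in piece $l$ is $\beta^\top Q_t[\omega^{-l}]\beta$. Let $L_l(t)$ be the total load of that piece. Loads are continuous and nondecreasing in $t$. For a given observation path, the loads in piece $l$ do not depend on the signs of its atoms.

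Put $\vartheta=1/24$, and let $\rho$ be the first time that one of the following occurs:

(a) some atom has load $\vartheta$;

(b) some $L_l$ equals $3\vartheta$;

(c) $S[\omega]$ equals $J$.

We bound the probability that each of these occurs at time $\rho$.

**Step 2: a single atom is rarely exposed.** We bound the probability of (a) by Mecke's formula. Draw $\omega$ from the prior, with sum $a$. Add one atom $\beta$ to piece $l$, and generate the observations from $\mathbb P_{a+\beta}$. Suppose this atom has load $\vartheta$ at a time $t$ with $S_t[\omega+\beta]\le J$. Then (6), applied to $\omega^{-l}$, gives

$$S_t[\omega]\le2S_t[\omega+\beta]+2\vartheta<4J.$$

Let $\bar Q$ be the value of $Q[\omega]$ at the time $\bar\rho$ when $S[\omega]$ reaches $4J$. Since $Q_t[\omega]\succeq Q_t[\omega^{-l}]$, the supposed event implies $\beta^\top\bar Q\beta\ge\vartheta$.

Let $M$ be the martingale in (F1) for $\mathbb P_{a+\beta}$ relative to $\mathbb P_a$. Stop at $\bar\rho$, or earlier if $M=1$ or $\beta^\top Q_t[\omega]\beta=\vartheta$. At this stopping time the density is at most $e$. Also $\langle M\rangle\le\min\{1,\beta^\top\bar Q\beta\}$ by (6). Hence

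$$\mathbb P_{a+\beta}(\beta^\top\bar Q\beta\ge\vartheta)\le e\,\mathbb P_a(\beta^\top\bar Q\beta\ge\vartheta)+e\,\mathbb E_aM^4\le C\,\mathbb E_a\min\{1,\beta^\top\bar Q\beta\}^2 .$$

Under $\mathbb P_a$, the law of $\bar Q$ does not involve $\beta$. Integrate over $\beta$ using (5) and (7), and sum over the $J$ pieces. This gives $\mathbb P(\text{a})\le C\delta$.

**Step 3: removing a whole piece.** Fix $l$. Let $\rho_l$ be the first time that an atom of piece $l$ has load $\vartheta$, or $L_l=3\vartheta$, or $S[\omega^{-l}]=J$. Then $\rho_l\ge\rho$. Put

$$L=L_l(\rho_l)\le\tfrac18,\qquad\mathcal D=(a^l)^\top Q_{\rho_l}[\omega^{-l}]\,a^l .$$

Let $\mathbb P^0$ be the law under which $\omega$ is drawn from the prior but the observations are generated by $a-a^l$. Let $Z\ge0$ be any variable determined by $\omega$ and the observations up to time $\rho_l$. Now take $M$ to be the martingale for the true law relative to $\mathbb P^0$, stopped at $\rho_l$. By (6), $\langle M\rangle\le\mathcal D$. So (F1) and Cauchy–Schwarz give

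$$\mathbb EZ=\mathbb E^0\big[e^{M-\langle M\rangle}\cdot e^{\langle M\rangle/2}Z\big]\le\big(\mathbb E^0[e^{\mathcal D}Z^2]\big)^{1/2}. \tag{8}$$

Under $\mathbb P^0$, condition on everything except the signs $\varepsilon$ of the atoms in piece $l$. These signs remain independent and uniform, and $\rho_l$ is fixed. Moreover $\mathcal D=\varepsilon^\top G\varepsilon$ with $G\succeq0$ and $\operatorname{Tr}G=L$. By (F3),

$$\mathbb E_\varepsilon e^{2\mathcal D}\le1+4L\le2. \tag{9}$$

Let $\bar Q^l$ be the value of $Q[\omega^{-l}]$ when $S[\omega^{-l}]$ reaches $J$. It dominates $Q_{\rho_l}[\omega^{-l}]$, and its trace is at most $C\delta J$ by (7). Under $\mathbb P^0$ it is independent of piece $l$.

*Event (c).* By (5), $\mathbb E^0L\le C\delta$. Apply (8) with $Z=\mathcal D$, and use $\mathcal D^2e^{\mathcal D}\le e^{2\mathcal D}-1$ together with (9). This gives

$$\mathbb E\mathcal D\le(4\,\mathbb E^0L)^{1/2}\le C\sqrt\delta .$$

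By (6), piece $l$ contributes at most $\mathcal D$ to $S_\rho[\omega]$. So $\mathbb ES_\rho[\omega]\le CJ\sqrt\delta$, and $\mathbb P(\text{c})\le C\sqrt\delta$.

*Event (b).* No load in piece $l$ exceeds $\vartheta$ at time $\rho_l$. Hence $L=3\vartheta$ implies

$$\sum_{\beta\in\text{piece }l}\min\{\vartheta,\beta^\top\bar Q^l\beta\}\ge3\vartheta .$$

Under $\mathbb P^0$ and given $\bar Q^l$, the left side is a Poisson sum. By (5), its mean is at most $C\delta\le\vartheta$ and its variance is at most $C\delta/J$. Bennett's inequality gives $\mathbb P^0(L=3\vartheta)\le C(\delta/J)^2$.

This event does not depend on the signs $\varepsilon$. So (8) and (9) give $\mathbb P(L=3\vartheta)\le C\delta/J$. Summing over $l$ yields $\mathbb P(\text{b})\le C\delta$.

If $S[\omega]$ ever reaches $J$, then one of (a), (b), (c) occurs at time $\rho$. Adding the three bounds proves the lemma. ∎

### B.7 Proof of Theorem 2(a)

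Fix $\delta$ so that the bound in Lemma 4 is at most $1/200$. Constants may now depend on $\delta$. Let $k=\lfloor c_1n\rfloor$ for a small constant $c_1$ chosen below, and put

$$D=\lfloor d/k\rfloor\ge\sqrt d,\qquad J=\big\lfloor\min\{\chi,\tfrac14\log_2D\}\big\rfloor,\qquad s^2=q/6 .$$

Since $n\ge C$, we may assume that $k\ge1$, $J\ge1$ and $D$ is large. Note that $4^J\le\sqrt D$.

**The instance.** Draw $a_1,\dots,a_k\in\mathbb R^D$ independently from the prior of Appendix B.6. On $kD$ of the coordinates, define

$$F(x)=\sum_{b=1}^kF_{a_b,\Gamma I}(x_b),\qquad f(x;\xi)=F(x)+s\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,I_{kD}).$$

The function ignores the remaining coordinates. Let $H_{ii}=1$ on the supports of the $a_b$, and $H_{ii}=\chi$ elsewhere.

By Lemma 3(i), we may take $\Sigma_x$ to be the block-diagonal matrix $\Sigma$ with blocks $C(a_ba_b^\top+\Gamma I)$. By (4) and $J\le\chi$,

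$$\mathbb E\operatorname{Tr}(H^{-1}\Sigma)\le CkD\,(1+\Gamma/J+\Gamma/\chi)\le CkD .$$

With probability at least $0.9$, Assumptions 1 and 3 therefore hold with

$$\zeta=C_1kD,\qquad\Delta=2k,\qquad\sigma^2=s^2kD .$$

Set $\epsilon=kD/6$. Then $\sigma^2/\epsilon=q$, and $\zeta\Delta/\epsilon=12C_1k\le n$ for $c_1=1/(12C_1)$. After the rescaling of Section 3.2, these instances belong to the given class.

**The energy budget.** Discard the unused coordinates of each query. Replacing $(v,\mu)$ by $(v/\lambda,\lambda\mu)$ only rescales the reply, so we may assume $\|v\|=1/s$. The noise is then $\mathcal N(0,1)$, and $N$ queries have total energy $N/s^2$.

Suppose $N\le s^2k\delta J/10$. Then at most $k/10$ blocks receive energy above $\delta J$.

Fix a block $b$ and condition on the parameters of the other blocks. Their contribution to each reply is then known, so the run can be simulated from queries to block $b$ alone. Halt the simulation before its energy would exceed $\delta J$. Lemma 4 gives

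$$\mathbb P(\hat x_b\text{ is aligned and block }b\text{ receives energy at most }\delta J)\le1/200 .$$

By (4) and Chebyshev's inequality, $\mathbb P(\|a_b\|^2<D/2)\le1/200$ as well.

By Markov's inequality, with probability at least $0.9$ at most $k/10$ blocks suffer one of these two events. In that case, at least $0.8k$ blocks are non-aligned and have $\|a_b\|^2\ge D/2$. On each of them, Lemma 3(ii) shows that the whitened gradient norm is at least

$$\|a_b\|-2\sqrt\Gamma\ge\sqrt D/2 .$$

Hence $\|\nabla F(\hat x)\|_{H^{-1}}^2\ge kD/5>\epsilon$.

With probability at least $0.8$, the instance is admissible and the algorithm fails. So the algorithm fails with probability at least $0.8$ on some admissible instance. It follows that

$$N_{\rm un}\ge s^2k\delta J/10\ge c\min\{\chi,\log d\}\,nq .\qquad∎$$

### B.8 Lower Bound in Theorem 1

Here the stiff coordinates form a hidden set. They raise the loss substantially, but only through a term with a very small gradient. Noise whose covariance varies with $x$ can mask that term.

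**The instance.** For a small constant $c_2$, put

$$k=\lfloor c_2n\rfloor,\qquad D=\lceil(\chi k)^2\rceil\le d,\qquad s^2=q/20,\qquad K^2=\frac{s^2D}{\chi k}\ge s^2\chi k .$$

We use $D$ coordinates and ignore the rest. For $U\subseteq\{1,\dots,D\}$, let $H_U$ be the diagonal matrix equal to $\chi$ on $U$ and to $1$ elsewhere. Write $\psi_U=\psi_{kH_U}$.

Draw $a\sim\mathcal N(0,I_D)$ and an independent uniform subset $U$. Set $H=H_U$, $F=F_{a,kH}$, and

$$f(x;\xi)=F(x)+s\langle\xi_0,x\rangle+K2^{-D/2}\sum_{U'}\xi_{U'}\psi_{U'}(x).$$

The sum is over all subsets $U'$. The vector $\xi_0$ and the scalars $\xi_{U'}$ are independent standard Gaussians. The law of the noise depends on neither $a$ nor $U$. Since $\|\nabla\psi_{U'}\|^2\le\chi k$, the gradient variance is at most $2s^2D$ at every point.

For large $D$, with probability at least $0.99$,

$$\|a\|^2\le2D,\qquad\|a\|_{H^{-1}}^2\ge D/4,\qquad\|a\|_\infty^2\le4\log D. \tag{10}$$

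On this event, Assumptions 1 and 2 hold with

$$\Sigma_x=\Sigma=C(aa^\top+kH),\qquad\zeta=C_2kD,\qquad\Delta=2,\qquad\sigma^2=2s^2D.$$

The hypothesis on $n$ gives $4\log D\le k$, so the diagonal of $\Sigma$ lies between $CkH$ and $2CkH$. Set $\epsilon=D/10$. Then $\sigma^2/\epsilon=q$, and $\zeta\Delta/\epsilon\le n$ for $c_2=1/(20C_2)$.

We have $\|\nabla\psi_U\|_{H^{-1}}^2\le k$. So on (10), every non-aligned point satisfies

$$\|\nabla F\|_{H^{-1}}\ge\sqrt D/2-2\sqrt k\ge\sqrt D/3>\sqrt\epsilon .$$

It remains to show that $N\le\delta s^2\chi k$ queries rarely produce an aligned point, where $\delta=10^{-4}$.

**Removing the hidden set.** Consider two auxiliary runs with the same noise law. The *linearized run* replaces $F$ by $2\psi_U(x)-\langle a,x\rangle$. The *null run* replaces $F$ by $-\langle a,x\rangle$.

Call the query endpoints and the output *visited points*. There are at most $2N+1$ of them. By Lemma 3(ii), the true and linearized runs can be coupled to agree unless the linearized run visits an aligned point.

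For a given query, let $b_{U'}$ be the noiseless reply of $\psi_{U'}$. The null and linearized replies differ in mean by $2b_U$. Their common variance is at least $K^2\,\mathbb E_{U'}b_{U'}^2$. In the null run, the query is independent of $U$.

By the chain rule, the Kullback–Leibler divergence of the null run from the linearized run, jointly with $(a,U)$, is therefore at most $2N/K^2\le2\delta$. By Pinsker's inequality, their total variation distance is at most $0.01$.

**The null run rarely visits an aligned point.** Each reply in this run is a linear measurement of $a$, with Gaussian noise of known variance at least $s^2\|v\|^2$. The final posterior of $a$ is thus $\mathcal N(\bar a,(I+\mathcal E)^{-1})$, where $\mathcal E\succeq0$ and $\operatorname{Tr}\mathcal E\le N/s^2$. Hence

$$\mathbb E\|\bar a\|^2=\mathbb E\operatorname{Tr}\big(I-(I+\mathcal E)^{-1}\big)\le\delta\chi k .$$

So $\|\bar a\|\le\sqrt{\chi k}/8$ except with probability $64\delta<0.01$.

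Let $\ell=\lfloor k/(16\log D)\rfloor$. For a visited point $x$, obtain $\bar x$ by clipping the entries of $x$ in magnitude at the $\ell$-th largest magnitude. The vector $x-\bar x$ has at most $\ell$ nonzero entries. On (10), it follows that

$$\langle a,x-\bar x\rangle\le\sqrt{4\ell\log D}\,\|x\|\le\tfrac12\psi_U(x). \tag{11}$$

We have $\|\bar x\|^2\ge\ell\|\bar x\|_\infty^2$, and $U$ is independent of $\bar x$. By Hoeffding's inequality, $\sum_{i\in U}\bar x_i^2\ge\|\bar x\|^2/4$ except with probability $e^{-\ell/8}$. In that case $\psi_U(x)\ge\sqrt{\chi k}\,\|\bar x\|/2$.

The Gaussian posterior gives $\langle a-\bar a,\bar x\rangle\le\sqrt{\chi k}\,\|\bar x\|/8$ except with probability $e^{-\chi k/128}$. When all these bounds hold,

$$\langle a,\bar x\rangle\le\sqrt{\chi k}\,\|\bar x\|/4\le\tfrac12\psi_U(x).$$

Together with (11), this shows that $x$ is not aligned.

The hypothesis $n\ge C\log^2(2\chi nq)$ ensures that

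$$(2N+1)\big(e^{-\ell/8}+e^{-\chi k/128}\big)\le0.01 .$$

Adding the exceptional probabilities, the true run has an admissible instance and a non-aligned output with probability at least $0.9$. The algorithm therefore fails with probability at least $0.9$ on some admissible instance. Hence

$$N_{\rm pt}\ge\delta s^2\chi k\ge c\chi nq .\qquad∎$$
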